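\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}

\title{On Two Short Proofs for the Expressivity of Markov Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some tasks cannot be written as a Markov reward. Abel et al.\ (2021) proved
this for sets of acceptable policies, policy orderings, and trajectory
orderings. They also showed that a reward for such a task, when one exists, can
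be found in polynomial time. This paper gives simpler proofs of both theorems
at full strength. The first proof adds a reward function to its mirror image.
It treats the three task types at once, computes no value, and makes no use of
optimality. The second groups the unacceptable policies by prefix and bounds
each group with Bellman inequalities. This restates the task exactly, so the
policy fringe and the policy-improvement paths of the original proof are no
longer needed. We also obtain two strengthenings, each in a few lines.
\end{abstract}

\section{Introduction}

How much theory does it take to find the limits of reward? The reward
hypothesis holds that any goal can be treated as the maximization of expected
cumulative reward \cite{sutton2004}. \citet{abel2021} made one version of this
claim precise and settled it with two theorems, which together they name as
their main results. Our aim is to prove those theorems with as little
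machinery as we can. The discussion has three parts.

\paragraph{1. The Two Theorems.}
A task is a set of acceptable policies (SOAP), a partial ordering of policies
(PO), or a partial ordering of trajectories (TO). The first theorem says that
each type contains a task that no Markov reward function realizes. The second
says that a polynomial-time algorithm finds a realizing reward function or
reports that there is none.

\paragraph{2. The Existing Proofs.}
The first theorem is proved in \cite{abel2021} by reasoning about optimal
actions in an XOR-like SOAP, passing to POs by reduction, and carrying the
reasoning over to TOs. In the second theorem the difficulty lies with SOAPs,
because a short list of good policies must beat exponentially many bad ones.
The original proof keeps only the constraints on the \emph{fringe}, the bad
policies that differ from a good one in a single state. It must then recover
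the discarded constraints. To do so it follows improving paths through policy
space, once to show that an optimal policy is good, and again to bound each
bad policy by a fringe policy.

\paragraph{3. Main Results.}
We prove the first theorem by symmetry (Theorem~\ref{thm:express}). The XOR
task is unchanged when the two actions trade names. If some reward realized it,
so would the sum of that reward and its renamed copy, and this sum cannot tell
the actions apart. We prove the second theorem without discarding any
constraint (Theorem~\ref{thm:design}). The bad policies fall into polynomially
many groups, each of which is the policy set of a smaller decision process, and
one vector of Bellman inequalities bounds a whole group.

\medskip
Neither proof relies on a result of \cite{abel2021}. The first uses only that
value and return are additive in the reward. The second uses linear algebra,
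the contraction principle and, as the original does, a linear-programming
solver.

\section{Background}

An environment is a finite controlled Markov process (CMP)
$E=(\St,\Ac,T,\gamma,s_0)$ with $0\le\gamma<1$. We write $\Pi$ for the set of
deterministic policies $\pi:\St\to\Ac$. A (Markov) reward function is a real
function of $s$, of $(s,a)$, or of $(s,a,s')$. Our proofs apply to each of the
three forms, and we write $R(s,a,s')$ for all of them. For
$v\in\mathbb{R}^{\St}$, put
\[
Q_v(s,a)=\sum_{s'}T(s'\mid s,a)\,\bigl(R(s,a,s')+\gamma v(s')\bigr).
\]
This expression is linear in the pair $(R,v)$.

A policy $\pi$ with transition matrix $P_\pi$ and expected one-step rewards
$r_\pi$ has value $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. Thus $V^\pi$ is the unique
solution of the Bellman equation $v(s)=Q_v(s,\pi(s))$, $s\in\St$. Moreover,
\begin{equation}\label{eq:compare}
v(s)\ge Q_v(s,\pi(s))\ \text{ for all } s
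\quad\Longrightarrow\quad v\ge V^\pi,
\end{equation}
and likewise with both inequalities reversed. Indeed, the hypothesis reads
$(I-\gamma P_\pi)v\ge r_\pi$, and
$(I-\gamma P_\pi)^{-1}=\sum_{t\ge0}(\gamma P_\pi)^t$ has nonnegative entries.

We use linear programming in the following form
\cite{khachiyan1979,schrijver1986}. Given a finite system of linear equations
and weak inequalities with rational coefficients, one can find a rational
solution, or determine that no real solution exists, in time polynomial in the
bit length of the system.

\subsection{Other Perspectives on the Two Theorems}

We review the closest work and record where our ingredients come from.

\paragraph{Counterexamples.}
The XOR task is due to \citet{abel2021}, and we change only the argument. They
also give a SOAP that fails because two policies differ only in a state that is
never reached. That observation settles SOAPs and POs at once, but does not
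address TOs. \citet{subramani2024} adapt the XOR argument to other ways of
specifying objectives, and \citet{skalse2023} find inexpressible
multi-objective, risk-sensitive, and modal tasks.

\paragraph{Axioms and Geometry.}
Building on \citet{pitis2019} and \citet{shakerinava2022}, \citet{bowling2023}
characterize the preferences that admit a Markov reward, and trace the XOR
example to a violation of their temporal $\gamma$-indifference axiom.
\citet{miura2023} shows that a scalar reward separates good policies from bad
ones exactly when the convex hulls of their visitation vectors are disjoint.
We need neither characterization.

\paragraph{Averaging over Symmetries.}
Summing a linear separator over the symmetries of a problem is the device behind
the group-invariance theorem of \citet{minsky1969}, who apply it to parity. Our
first proof is this device for a group of order two.

\paragraph{Prefixes.}
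Splitting the complement of a list of solutions by prefix goes back to the
ranking methods of \citet{murty1968} and \citet{lawler1972}.
\citet{nielsen2006} study the ranking of finite-horizon policies. Our
Lemma~\ref{lem:prefix} is the argument of \citet[Proposition~15 of the arXiv
version]{angulo2015} over a larger alphabet. They use it to build compact linear
descriptions of 0--1 polytopes with some vertices removed.

\paragraph{Bellman Inequalities.}
Our Lemma~\ref{lem:box} is the classical linear-programming description of
optimal value \cite{depenoux1963,puterman1994}. Treating the reward as an
unknown in such conditions is standard in inverse reinforcement learning
\cite{ng2000,kim2026}. Our contribution is to combine these known devices into
shorter proofs. We are not aware of an earlier proof of either theorem along
these lines.

\section{An Account of Realization: Tasks as Linear Constraints}

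\subsection{Scores}

It helps to have one name for the quantities that a task compares.

\begin{definition}
A \emph{behavior} is a policy or a trajectory of $N$ state--action pairs
beginning at $s_0$. Its \emph{score} under $R$ is $u_R(\pi)=V^\pi(s_0)$ for a
policy, and $u_R(\tau)=\sum_{t=0}^{N-1}\gamma^tR(s_t,a_t,s_{t+1})$ for a
trajectory. If $R$ depends on the next state, the trajectory also records $s_N$.
\end{definition}

\subsection{The Three Task Types}

A SOAP is a nonempty set $\Pi_G\subseteq\Pi$ of \emph{good} policies, and every
other policy is \emph{bad}. It can be realized under an \emph{equal} or a
\emph{range} criterion. A PO or TO is given by a list of comparisons between
policies or between trajectories.

\begin{definition}[\citet{abel2021}]
A reward function \emph{realizes} a task in $E$ if its scores satisfy the
corresponding row of Table~\ref{tab:tasks}.
\end{definition}

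\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textit{Task} & \textit{Input} & \textit{Requirement on $R$}\\
\midrule
range-SOAP & the list $\Pi_G$ &
  $u_R(\pi)>u_R(\sigma)$ for all good $\pi$ and bad $\sigma$\\
equal-SOAP & the list $\Pi_G$ & the same, and all good policies tie\\
PO, TO & a list of comparisons $x\oplus y$ &
  $u_R(x)\oplus u_R(y)$ for each of them\\
\bottomrule
\end{tabular}
\caption{The realization conditions of \cite{abel2021}. Here $\oplus$ stands for
$<$, $>$, or $=$.}
\label{tab:tasks}
\end{table}

\paragraph{Recap.}
Every score is linear in $R$, and a task only compares scores. Therefore
\emph{the reward functions that realize a task are closed under sums and
positive multiples}. The first proof uses sums, and the second uses multiples.

\section{Analysis: Two Short Proofs}

Theorems~\ref{thm:express} and~\ref{thm:design} carry the same numbers as in
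\cite{abel2021}. We explain the ideas here and collect the complete proofs in
Appendix~\ref{app:proofs}.

\subsection{Inexpressible Tasks: Add the Mirror Image}

\begin{theorem}\label{thm:express}
There is a CMP in which some SOAP (under either criterion), some PO, and some TO
are realized by no Markov reward function. The discount may be any
$\gamma\in[0,1)$.
\end{theorem}

\paragraph{Example: Use Each Action Once.}
Let the agent alternate between two states whatever it does, and ask it to use
different actions in the two. This request does not mention either action by
name. Since realizing rewards can be added, the request could then be met by a
reward that does not mention the actions either. But the actions are all that
distinguishes one behavior from another.

\medskip
The symmetric environment is only a convenience. The next result, which neither
main proof uses, removes it for SOAPs and hence for POs.

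\begin{proposition}\label{prop:every}
In any CMP, if $\pi$ and $\sigma$ differ in at least two states, then the SOAP
$\{\pi,\sigma\}$ is not realizable under either criterion.
\end{proposition}

So every CMP with at least two states and two actions has an inexpressible SOAP.
The SOAP does not depend on $T$ or $\gamma$, which gives Proposition~4.2 of
\cite{abel2021} and confirms the expectation voiced in its proof. It also
justifies, for CMPs of this size, the informal every-environment form in which
\citet{abelho2026} restate the theorem.

\subsection{Constructive Algorithms: Bound One Box at a Time}

For the algorithmic result, $T$ and $\gamma$ are rational, the task is given as
in Table~\ref{tab:tasks}, and time is measured in the bit length of the input.
As in \cite{abel2021}, reward values are not confined to a finite set.

\begin{theorem}\label{thm:design}
There is a polynomial-time algorithm that takes a CMP and a SOAP (under either
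criterion), PO, or TO, and returns a realizing reward function if one exists and
$\perp$ otherwise.
\end{theorem}

This statement includes the decision version, Corollary~4.4 of \cite{abel2021}.
A PO or TO is already a short list of linear constraints, and we treat it as
they do. For SOAPs we need one further notion.

\begin{definition}
A \emph{box} is a set of policies
$B=\{\pi:\pi(s)\in B_s\text{ for all }s\}$, where each $B_s\subseteq\Ac$ is
nonempty.
\end{definition}

Write policies as words, with one letter for each state. Group the bad policies
by their shortest prefix that no good policy shares. Each group is a box, and
there are at most $|\Pi_G||\St||\Ac|$ of them (Lemma~\ref{lem:prefix}). All
policies in a box $B$ score at most $b$ exactly when some vector $v$ satisfies
\begin{equation}\label{eq:box}
v(s_0)\le b,\qquad
v(s)\ge Q_v(s,a)\quad\text{for all }s\in\St,\ a\in B_s
\end{equation}
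(Lemma~\ref{lem:box}). These inequalities are linear in $(R,v,b)$, so we can
solve for the reward and the vectors together, as in
Algorithm~\ref{alg:soap}.

\begin{algorithm}[ht]
\caption{SOAP Reward Design by Boxes}\label{alg:soap}
\textsc{Input:} a CMP $E$ and a list $\Pi_G$.\\
\textsc{Output:} a realizing $R$, or $\perp$.
\begin{algorithmic}[1]
\State Take as unknowns the entries of $R$ and a threshold $c$.
\State For each $\pi\in\Pi_G$, require $u_R(\pi)=c$ (equal) or $u_R(\pi)\ge c$
(range).
\State Split the bad policies into boxes by prefix.
\State For each box, require \eqref{eq:box} with $b=c-1$ and a new unknown
vector $v$.
\State Solve the linear system. Return $R$ if it is feasible, and $\perp$ if not.
\end{algorithmic}
\end{algorithm}

\paragraph{Example: Three States.}
Let $\Ac=\{1,2\}$ and $\Pi_G=\{111,112,121\}$. A bad policy leaves the good
prefixes either at $2$ or at $122$. The five bad policies therefore form the two
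boxes $2{*}{*}$ and $122$, and two vectors bound them all.

\subsection{Other Uses of Boxes}

Good policies can be grouped in the same way, so they need not be listed.
Consider a decision tree whose internal nodes branch on the action taken in some
state, with no state tested twice on a path, and whose leaves are marked good or
bad. Such a tree can describe exponentially many good policies.

\begin{proposition}\label{prop:tree}
Theorem~\ref{thm:design} remains true when the SOAP is given by a decision tree.
\end{proposition}

\section{Conclusion}

We have reproved the two main theorems on the expressivity of Markov reward.
Inexpressible tasks exist because realizing rewards can be added. Reward design
is efficient because the complement of a list of policies is a small union of
boxes. Neither fact requires a study of paths through policy space.

One question remains open here. Any description of a SOAP that can be
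efficiently split into good and bad boxes admits efficient reward design. It
would be useful to know which richer descriptions, such as decision diagrams, do
so as well.

\appendix

\section{Anticipated Questions}

\begin{enumerate}[label=\textit{(Q\arabic*)}]

\item \textit{The XOR argument was already short. What is saved?}

A: The saving in length is modest, and the main gain is in what must be checked.
The entailment argument of \cite{abel2021} needs the fact that optimal actions
can be recombined across states. It concerns optimal policies, so the range
criterion and trajectories call for a further step. One can instead write out
the four values and the four returns and compare their sums. The mirror argument
needs neither that fact nor those formulas, and it has no cases.

\item \textit{What is saved in the algorithmic theorem?}

A: The fringe program drops constraints, so its proof must show that they follow
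from the rest. That takes single-state policy improvement, improving paths from
every policy to an optimal one, and two arguments about where such paths cross
the fringe. All of this disappears, because each step from the definition to
Algorithm~\ref{alg:soap} is an equivalence. What remains is a count of prefixes
and the existence of a Bellman fixed point. The original proof also needs the
latter, in the form of an optimal policy.

\item \textit{Is the difficulty hidden in the linear-programming solver?}

A: No. The solver receives an explicit system of polynomial size, just as in
\cite{abel2021}. The exponentially many bad policies are handled by
Lemmas~\ref{lem:prefix} and~\ref{lem:box}, both proved below.

\item \textit{Is the new algorithm faster?}

A: We do not claim so. Each box adds $|\St|$ unknowns, while a fringe policy
adds none. We accept a polynomially larger program in return for a simpler
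proof.

\end{enumerate}

\section{Proofs}\label{app:proofs}

Each result is repeated before its proof.

\begin{restated}{Theorem~\ref{thm:express}}
There is a CMP in which some SOAP (under either criterion), some PO, and some TO
are realized by no Markov reward function. The discount may be any
$\gamma\in[0,1)$.
\end{restated}

\begin{proof}
Take two states and two actions, with every action leading to the other state.
A policy, like a two-step trajectory of this CMP, picks one action in each
state. Call it good if the two actions differ and bad otherwise. Ranking good
above bad defines a SOAP, a PO, and a TO.

Suppose $R$ realizes one of these tasks, and let $R'$ be $R$ with the two actions
interchanged. The interchange preserves both the CMP and the task, so $R'$
realizes the task, and hence so does $R+R'$. But $R+R'$ does not depend on the
action, and all four behaviors pass through the same sequence of states. They
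therefore tie, a contradiction.
\end{proof}

\begin{restated}{Proposition~\ref{prop:every}}
In any CMP, if $\pi$ and $\sigma$ differ in at least two states, then the SOAP
$\{\pi,\sigma\}$ is not realizable under either criterion.
\end{restated}

\begin{proof}
Suppose $R$ realizes it, and let $v=V^\pi$. Changing $\pi$ in exactly one state
always gives a bad policy. If $v(s)<Q_v(s,a)$ for some $(s,a)$, then
$a\ne\pi(s)$, and changing $\pi(s)$ to $a$ gives a bad policy of value at least
$v$, by the reversed form of \eqref{eq:compare}. This is impossible, so
$v(s)\ge Q_v(s,a)$ for all $(s,a)$, and \eqref{eq:compare} gives
$V^\pi\ge V^\sigma$. By symmetry, $V^\sigma=V^\pi=v$.

Now give $\pi$ the action of $\sigma$ in one state where they differ. The
resulting policy is bad. Yet $v$ solves its Bellman equation, since $v$ solves
those of both $\pi$ and $\sigma$. So it ties with them, a contradiction.
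\end{proof}

\begin{restated}{Theorem~\ref{thm:design}}
There is a polynomial-time algorithm that takes a CMP and a SOAP (under either
criterion), PO, or TO, and returns a realizing reward function if one exists and
$\perp$ otherwise.
\end{restated}

\begin{proof}
A task makes finitely many comparisons. By scaling, it is realizable if and only
if some $R$ realizes it with a gap of at least $1$ in every strict comparison.
It suffices to write this condition, in polynomial time, as a linear system. The
score of any listed behavior is a linear form in $R$ whose coefficients can be
computed in polynomial time, directly for a trajectory and by inverting
$I-\gamma P_\pi$ for a policy.

\textbf{PO and TO.} The listed comparisons, with gap $1$ in the strict ones, are
the system.

\textbf{SOAP.} The condition says that, for some number $c$, every good policy
scores exactly $c$ (equal) or at least $c$ (range), and every bad policy scores
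at most $c-1$. By Lemma~\ref{lem:prefix} below, the last clause can be imposed
on polynomially many boxes in turn. By Lemma~\ref{lem:box}, it holds on a box
if and only if some vector satisfies \eqref{eq:box} with $b=c-1$, which is at
most $|\St||\Ac|+1$ linear inequalities. The result is the system of
Algorithm~\ref{alg:soap}.
\end{proof}

\begin{lemma}\label{lem:prefix}
The bad policies of a SOAP are the union of at most $|\Pi_G||\St||\Ac|$ boxes,
which can be listed in polynomial time.
\end{lemma}

\begin{proof}
Order the states and write policies as words of length $|\St|$. Form all words
that consist of a proper prefix of a good policy (possibly empty) and one more
letter. There are at most $|\Pi_G||\St||\Ac|$. Keep those that are not a prefix
of any good policy. The policies that begin with a kept word form a box, and all
of them are bad. Conversely, every bad policy begins with a kept word, namely
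its shortest prefix that no good policy shares.
\end{proof}

\begin{lemma}\label{lem:box}
Fix a reward function, a box $B$, and a number $b$. Then $V^\pi(s_0)\le b$ for
every $\pi\in B$ if and only if some $v\in\mathbb{R}^{\St}$ satisfies
\eqref{eq:box}.
\end{lemma}

\begin{proof}
If $v$ satisfies \eqref{eq:box}, then \eqref{eq:compare} gives
$V^\pi(s_0)\le v(s_0)\le b$ for every $\pi\in B$. Conversely, let $v$ solve
$v(s)=\max_{a\in B_s}Q_v(s,a)$ for all $s$. A solution exists because the right
side is a $\gamma$-contraction of $v$ in the maximum norm. Choosing a maximizing
action in each state gives a policy $\pi\in B$ with $V^\pi=v$. Hence
$v(s_0)\le b$, and $v$ satisfies \eqref{eq:box}.
\end{proof}

\begin{restated}{Proposition~\ref{prop:tree}}
Theorem~\ref{thm:design} remains true when the SOAP is given by a decision tree.
\end{restated}

\begin{proof}
The policies that reach a given leaf form a box, and these boxes partition
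$\Pi$. Applying Lemma~\ref{lem:box} to $-R$ and $-b$ shows that all policies in
a box score at least $b$ if and only if \eqref{eq:box}, with its inequalities
reversed, has a solution. Impose the upper bound $c-1$ on each bad leaf and the
lower bound $c$ on each good leaf. Under the equal criterion, also impose the
upper bound $c$ on each good leaf. Use a new vector for every bound. This
system has polynomial size and expresses the same condition as in the proof of
Theorem~\ref{thm:design}.
\end{proof}

\end{document}
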